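\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\title{A descent proof of the strong convergence of viscosity schemes for nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newenvironment{myproof}{\par\noindent{\it Proof.} }{\hfill$\Box$\par\medskip}

\DeclareMathOperator{\Fix}{Fix}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\psca}[1]{\left\langle #1\right\rangle}
\newcommand{\hyp}[2]{$\mathbf{H}_{#1,#2}$}
\newcommand{\eps}{\varepsilon}

\begin{document}

\maketitle

\begin{abstract}
Let $f$ be a contraction and $p$ a common fixed point of nonexpansive mappings $T_n$. A theorem of Chancelier gives the strong convergence to $p$ of
\[
x_{n+1}=\alpha_n f(x_n)+(1-\alpha_n)T_nx_n
\]
under the condition $\limsup_n\psca{f(p)-p,J(x_n-p)}\le 0$. We prove it from one linear inequality: for large $n$, a step which ends outside a given ball centred at $p$ has reduced the distance to $p$ by at least a fixed multiple of $\alpha_n$. The proof needs no boundedness estimate, no inequality for squared norms and no lemma on recursive sequences. It is valid in every real normed space and also applies to Meir--Keeler contractions.
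\end{abstract}

\section{Introduction and preliminaries}

Throughout, $C$ is a nonempty convex subset of a real normed space $X$. A self-mapping of $C$ is {\em nonexpansive} when it is $1$-Lipschitz, and is an {\em $\alpha$-contraction} when it is $\alpha$-Lipschitz with $0\le\alpha<1$. We write $\Fix(T)$ for the fixed point set of $T$ and
\[
J(x)=\{\,j\in X^\star : \norm{j}=\norm{x},\ \psca{x,j}=\norm{x}^2\,\}
\]
for the normalized duality mapping. Given $x_0\in C$, self-mappings $f$ and $T_n$ of $C$, and numbers $\alpha_n\in[0,1]$, the sequence $\{x_n\}$ is always defined by
\begin{equation}\label{scheme}
x_{n+1}=\alpha_n f(x_n)+(1-\alpha_n)T_nx_n .
\end{equation}

For a single nonexpansive mapping, this scheme was introduced by Halpern \cite{halpern} with $f$ constant and by Moudafi \cite{moudafi} with $f$ a contraction, both in Hilbert spaces. Xu \cite[Theorem 4.2]{xu04} treated uniformly smooth spaces. Chancelier \cite[Theorem 3]{chancelier} isolated a general theorem behind many such results: convergence to a common fixed point $p$ follows from an asymptotic variational inequality at $p$, called \hyp{2}{p} below.

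The proof in \cite{chancelier} has three stages. The iterates are shown to be bounded \cite[Lemma 23]{chancelier}. The subdifferential inequality for $\norm{\cdot}^2$ then gives a recursion for $\norm{x_n-p}^2$ with a remainder of order $\alpha_n^2$ \cite[Lemma 28]{chancelier}. Finally one applies the lemma on recursions $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\beta_n$ usually named after Xu \cite{xu02}; see \cite[Lemma 29]{chancelier}.

The shortest variant known to us is found, for constant $f$ and a related scheme, in Song and Wang \cite{song-wang}. One evaluates $J(x_{n+1}-p)$ on the iteration and uses $2ab\le a^2+b^2$, which in the present setting yields
\[
\norm{x_{n+1}-p}^2\le\bigl(1-(1-\alpha)\alpha_n\bigr)\norm{x_n-p}^2+2\alpha_n\psca{f(p)-p,J(x_{n+1}-p)} .
\]
The convergence itself is still left to Xu's lemma, which is proved by unrolling the recursion and showing that the products $\prod(1-\gamma_k)$ tend to zero. Another route, due to Suzuki \cite{suzuki07}, starts from the case of constant $f$ and compares two iterations; see also \cite[Lemma 4.7]{aoyama-toyoda} and \cite{kohlenbach-pinto}.

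Our aim is a proof in which a single estimate already gives the conclusion. We keep from the earlier proofs the use of a functional which norms $x_{n+1}-p$. The change is to follow $\max(\norm{x_n-p},\eps)$ instead of $\norm{x_n-p}^2$. For this quantity the contraction provides an additive gain $2c\alpha_n$, with $c>0$ independent of $n$, while the term $f(p)-p$ eventually costs at most $c\alpha_n$. No recursion remains to be solved. Playing a uniform decrease against a divergent series of step sizes is a classical device in subgradient methods \cite{polyak}. We have not seen it applied in this form to \eqref{scheme}.

Section \ref{secmain} begins with the main theorem and its complete proof, which uses nothing else in this paper. Corollaries and two examples follow. Section \ref{seclem} contains two known lemmas, which serve only to check \hyp{2}{p} in applications.

\section{Main theorem}\label{secmain}

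We keep the names given to the hypotheses in \cite{chancelier}.

\medskip
\noindent\hyp{2}{p}: There are functionals $j_n\in J(x_n-p)$ such that
\[
\limsup_{n\to\infty}\psca{f(p)-p,j_n}\le 0 .
\]

\noindent\hyp{3}{N}: The $\alpha_n$ lie in $(0,1)$, tend to zero and have infinite sum, and either $\sum_n|\alpha_{n+N}-\alpha_n|<\infty$ or $\alpha_{n+N}/\alpha_n\to1$. Here $N\ge1$ is an integer.

\begin{thm}\label{main}
Let $C$ be a convex subset of a real normed space, $T_n:C\to C$ nonexpansive mappings with a common fixed point $p$, and $f:C\to C$ an $\alpha$-contraction. Let $\alpha_n\in[0,1]$ with $\sum_n\alpha_n=\infty$. If \hyp{2}{p} holds, then the sequence \eqref{scheme} converges strongly to $p$.
\end{thm}

\begin{myproof}
Fix $\eps>0$ and put $r_n=\max(\norm{x_n-p},\eps)$ and $c=(1-\alpha)\eps/2$. Since $\alpha r_n\le r_n-2c$, we have
\begin{equation}\label{bounds}
\norm{T_nx_n-p}\le r_n,\qquad \norm{f(x_n)-f(p)}\le r_n-2c .
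\end{equation}
By \hyp{2}{p}, there is $m$ such that $\psca{f(p)-p,j_n}\le c\eps$ for all $n>m$.

Suppose that $n\ge m$ and $r_{n+1}>\eps$. Then the functional $j_{n+1}/r_{n+1}$ has norm one, equals $r_{n+1}$ at $x_{n+1}-p$, and is at most $c$ at $f(p)-p$. Applying it to
\[
x_{n+1}-p=(1-\alpha_n)(T_nx_n-p)+\alpha_n\bigl(f(x_n)-f(p)\bigr)+\alpha_n\bigl(f(p)-p\bigr)
\]
gives
\begin{equation}\label{descent}
r_{n+1}\le(1-\alpha_n)r_n+\alpha_n(r_n-2c)+\alpha_nc=r_n-c\,\alpha_n .
\end{equation}

As $\sum_n\alpha_n=\infty$, this cannot hold for every $n\ge m$, so $r_k=\eps$ for some $k>m$. Then $r_{k+1}=\eps$ too, since otherwise \eqref{descent} would give $\eps<r_{k+1}\le r_k$. By induction, $\norm{x_n-p}\le\eps$ for all $n\ge k$.
\end{myproof}

\begin{rem}
Theorem \ref{main} contains \cite[Theorem 3]{chancelier}. That statement assumes in addition that $X$ is a ${\cal B}$ space (defined below), that $C$ is closed, that \hyp{3}{N} holds, and that $p\in\Fix(T)\subset\bigcap_n\Fix(T_n)$ for some nonexpansive $T$. Condition \hyp{2}{p} is also necessary for $x_n\to p$, because $\norm{j_n}=\norm{x_n-p}$.
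\end{rem}

\begin{rem}
The proof shows that $r_{n+1}\le\max(\eps,r_n-c\alpha_n)$ for $n\ge m$. It therefore gives the explicit bound
\[
\norm{x_n-p}\le\max\Bigl(\eps,\ \norm{x_m-p}-\frac{(1-\alpha)\eps}{2}\sum_{k=m}^{n-1}\alpha_k\Bigr),\qquad n\ge m .
\]
\end{rem}

We call $f:C\to C$ a {\em Meir--Keeler contraction} when to each $\eta>0$ corresponds a $\delta>0$ such that $\norm{f(x)-f(y)}<\eta$ whenever $\norm{x-y}<\eta+\delta$. The choice $\eta=\norm{x-y}$ shows that such a mapping is nonexpansive. In \cite{suzuki07} and \cite[Lemma 31]{chancelier} these mappings are handled through a second iteration. The proof above applies to them directly.

\begin{cor}
Theorem \ref{main} also holds when $f$ is a Meir--Keeler contraction.
\end{cor}

\begin{myproof}
It is enough to find, for each $\eps>0$, some $c>0$ for which \eqref{bounds} holds. We cut a segment, as in \cite[Proposition 2]{suzuki07} and \cite[Lemma 2.2]{kohlenbach-pinto}. Let $\delta$ correspond to $\eta=\eps/2$ and take $0<2c<\min(\delta,\eta)$. If $\norm{x_n-p}\le\eta+2c$, then $\norm{f(x_n)-f(p)}<\eta\le r_n-2c$. Otherwise, let $y$ be the point of the segment $[p,x_n]$ at distance $\eta+2c$ from $p$. Then
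\[
\norm{f(x_n)-f(p)}\le\norm{x_n-y}+\eta=\norm{x_n-p}-2c\le r_n-2c .
\]
\end{myproof}

The rest of the paper concerns situations in which \hyp{2}{p} can be verified. This requires some smoothness. As in \cite{chancelier}, a real Banach space is a {\em ${\cal B}$ space} in either of two cases: $J$ is single valued and uniformly norm-to-weak$^\star$ continuous on bounded sets; or the space is reflexive and, for some gauge $\phi$, the mapping $J_\phi(v)=\phi(\norm{v})J(v)/\norm{v}$, $J_\phi(0)=0$, is single valued and weak-to-weak$^\star$ sequentially continuous.

Let $X$ be complete, $C$ closed and $S:C\to C$ nonexpansive. For $u\in C$ and $t\in(0,1)$, the equation
\begin{equation}\label{curve}
z_t=tu+(1-t)Sz_t
\end{equation}
has a unique solution in $C$. If $z_t$ converges strongly as $t\to0$, its limit is denoted by $Q_S(u)$ and belongs to $\Fix(S)$. The limit exists for every $u$ when $X$ is uniformly smooth and $\Fix(S)\neq\emptyset$ \cite{reich}. When $Q_S$ is defined on all of $C$ it is nonexpansive, and $\mathbf{Q}_S(f)$ denotes the fixed point of the $\alpha$-contraction $Q_S\circ f$.

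We set $A_n=T_{n+N-1}\cdots T_{n+1}T_n$. A nonnegative sequence is called {\em negligible} if it is bounded by $a_n+\alpha_nb_n$, where $a_n,b_n\ge0$, $\sum_na_n<\infty$ and $b_n\to0$. For instance, $|\alpha_{n+N}-\alpha_n|$ is negligible under \hyp{3}{N}.

\medskip
\noindent\hyp{1}{N}: For every bounded sequence $\{y_n\}$ in $C$, the following sequence is negligible:
\[
\norm{(1-\alpha_{n+N})T_{n+N}y_n-(1-\alpha_n)T_ny_n} .
\]

\begin{cor}\label{corlimit}
Let $C$ be a closed convex subset of a ${\cal B}$ space, and let $f$, $T_n$ and $p$ be as in Theorem \ref{main}. Assume \hyp{1}{N} and \hyp{3}{N}. In place of \hyp{2}{p}, suppose that every subsequence of the integers has a further subsequence $\mu(n)$ for which some nonexpansive $S:C\to C$ satisfies
\[
\norm{A_{\mu(n)}x_{\mu(n)}-Sx_{\mu(n)}}\to0\qquad\text{and}\qquad Q_S(f(p))=p .
\]
Then $\{x_n\}$ converges strongly to $p$.
\end{cor}

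\begin{myproof}
By Lemma \ref{regular}, $\{x_n\}$ is bounded and $x_n-A_nx_n\to0$. Start from a subsequence along which $\psca{f(p)-p,J(x_n-p)}$ tends to its upper limit, and choose $\mu$ and $S$ as in the statement. Then $x_{\mu(n)}-Sx_{\mu(n)}\to0$, so this upper limit is at most zero by Lemma \ref{limsup} with $u=f(p)$. Theorem \ref{main} applies.
\end{myproof}

For $N=1$ we have $A_n=T_n$, and we recover that case of \cite[Corollaries 4 and 5]{chancelier}. Those corollaries are stated with $T_n$ in place of $A_n$ for every $N$. Example 2 shows that this cannot be done when $N=2$.

\subsection{Example 1}

The first application is to periodic families, as in \cite[Theorem 15]{chancelier}. The case $N=1$ includes \cite[Theorem 4.2]{xu04}.

\begin{thm}
Let $C$ be a closed convex subset of a ${\cal B}$ space, $f$ an $\alpha$-contraction, and $T_n:C\to C$ nonexpansive mappings with $T_{n+N}=T_n$ and $F=\bigcap_n\Fix(T_n)\ne\emptyset$. Suppose that, for every $n$, $\Fix(A_n)=F$ and $Q_{A_n}$ is defined on $C$. Under \hyp{3}{N}, the sequence \eqref{scheme} converges strongly to $\mathbf{Q}_{A_0}(f)$.
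\end{thm}

\begin{myproof}
Let $p=\mathbf{Q}_{A_0}(f)$ and, for a given $k$, let $q=Q_{A_k}(f(p))$. Both points are in $F$. Lemma \ref{limsup}, applied to constant sequences, gives $\psca{f(p)-p,J(q-p)}\le0$ and $\psca{f(p)-q,J(p-q)}\le0$. The sum of these inequalities is $\norm{p-q}^2\le0$, so $q=p$.

Since $\{T_ny_n\}$ is bounded whenever $\{y_n\}$ is, \hyp{1}{N} follows from periodicity and \hyp{3}{N}. Every subsequence of the integers has a further subsequence in one residue class $k$ modulo $N$, and Corollary \ref{corlimit} applies with $S=A_k$.
\end{myproof}

\subsection{Example 2}

A reflection with alternating step sizes is a known obstruction to the convergence of Halpern's iteration; see \cite{suzuki09}. Take $C=X=\mathbb{R}$, $T_nx=Tx=-x$, $f\equiv1$, $x_0=1/3$ and
\[
\alpha_{2k}=\frac1{k+2},\qquad\alpha_{2k+1}=\frac2{k+4}.
\]
Then \hyp{1}{2} and \hyp{3}{2} hold, and $\mathbf{Q}_T(f)=0$. However, induction gives
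\[
x_{2k}=\frac13,\qquad x_{2k+1}=\frac{2-k}{3(k+2)},
\]
so $\{x_n\}$ diverges. Thus $A_n$ cannot be replaced by $T_n$ in Corollary \ref{corlimit}. The main theorem is not affected, because \hyp{2}{0} fails here.

\section{A collection of lemmas}\label{seclem}

Neither lemma is used for Theorem \ref{main}. The first combines \cite[Lemmas 16, 23 and 24]{chancelier}. In its proof, the descent argument again takes the place of Xu's lemma.

\begin{lem}\label{regular}
Let $f$, $T_n$ and $p$ be as in Theorem \ref{main}. Under \hyp{1}{N} and \hyp{3}{N}, the sequence $\{x_n\}$ is bounded and $\norm{x_n-A_nx_n}\to0$.
\end{lem}

\begin{myproof}
Put $\gamma_n=(1-\alpha)\alpha_n$. The mapping $G_n=\alpha_nf+(1-\alpha_n)T_n$ is $(1-\gamma_n)$-Lipschitz and moves $p$ by $\alpha_n\norm{f(p)-p}$. It therefore maps $\{x\in C:\norm{x-p}\le R\}$ into itself whenever $R\ge\norm{f(p)-p}/(1-\alpha)$. Hence $\{x_n\}$, $\{f(x_n)\}$ and $\{T_nx_n\}$ are bounded.

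The numbers $s_n=\norm{x_{n+N}-x_n}$ satisfy
\[
s_{n+1}\le(1-\gamma_n)s_n+\norm{G_{n+N}x_{n+N}-G_nx_{n+N}} .
\]
By \hyp{1}{N} and \hyp{3}{N} the last term is negligible, say at most $a_n+\alpha_nb_n$. With $\tau_n=\sum_{k\ge n}a_k$ we obtain
\[
s_{n+1}+\tau_{n+1}\le(1-\gamma_n)(s_n+\tau_n)+\alpha_n(\tau_n+b_n).
\]
Given $\eps>0$, put $r_n=\max(s_n+\tau_n,\eps)$ and $c=(1-\alpha)\eps/2$. For large $n$ we have $\tau_n+b_n\le c$, and then $r_{n+1}\le\max(\eps,r_n-c\alpha_n)$. As in the proof of Theorem \ref{main}, $r_n=\eps$ eventually. Thus $s_n\to0$. Finally, by nonexpansiveness,
\[
\norm{x_{n+N}-A_nx_n}\le\sum_{k=n}^{n+N-1}\norm{x_{k+1}-T_kx_k}=\sum_{k=n}^{n+N-1}\alpha_k\norm{f(x_k)-T_kx_k}\to0 .
\]
\end{myproof}

The second lemma goes back to Shioji and Takahashi \cite{shioji-takahashi}; see also \cite[Lemma 26]{chancelier} and \cite[Lemma 2.2]{aoyama-toyoda}. We treat both kinds of ${\cal B}$ space together.

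\begin{lem}\label{limsup}
Let $C$ be a closed convex subset of a ${\cal B}$ space, $S:C\to C$ a nonexpansive mapping, and $u\in C$ a point for which $p=Q_S(u)$ exists. If $\{y_n\}$ is a bounded sequence in $C$ with $y_n-Sy_n\to0$, then
\[
\limsup_{n\to\infty}\psca{u-p,J(y_n-p)}\le0 .
\]
\end{lem}

\begin{myproof}
For bounded sequences in a ${\cal B}$ space,
\begin{equation}\label{unif}
\norm{v_n-w_n}\to0\quad\Longrightarrow\quad J(v_n)-J(w_n)\to0\ \text{ weak}^\star .
\end{equation}
In the first case of the definition this is immediate. In the second, every subsequence has a further one along which $v_n$ and $w_n$ have a common weak limit $v$ and their norms have a common limit $\rho$. Along it, $J(v_n)$ and $J(w_n)$ have the same weak$^\star$ limit, namely $0$ if $\rho=0$ and $\rho J_\phi(v)/\phi(\rho)$ otherwise. This proves \eqref{unif}.

Equation \eqref{curve} can be written
\[
t(u-z_t)=(1-t)\bigl[(z_t-y_n)+(y_n-Sy_n)+(Sy_n-Sz_t)\bigr].
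\]
Apply $J(y_n-z_t)$. The first and third terms in the bracket contribute a nonpositive sum, since $S$ is nonexpansive. Hence
\[
\psca{u-z_t,J(y_n-z_t)}\le\frac{\norm{y_n-Sy_n}}{t}\,\norm{y_n-z_t}.
\]
Choose $t=t_n\in(0,1)$ with $t_n\to0$ and $\norm{y_n-Sy_n}/t_n\to0$. Then $z_{t_n}\to p$ and the right-hand side tends to zero. By \eqref{unif}, the difference between the left-hand side and $\psca{u-p,J(y_n-p)}$ also tends to zero.
\end{myproof}

\begin{thebibliography}{99}

\bibitem{aoyama-toyoda} K. Aoyama and M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757.

\bibitem{chancelier} J.-P. Chancelier, Iterative schemes for computing fixed points of nonexpansive mappings in Banach spaces, arXiv:0712.1172.

\bibitem{halpern} B. Halpern, Fixed points of nonexpanding maps, {\em Bull. Amer. Math. Soc.} 73 (1967), 957--961.

\bibitem{kohlenbach-pinto} U. Kohlenbach and P. Pinto, Quantitative translations for viscosity approximation methods in hyperbolic spaces, arXiv:2102.03981.

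\bibitem{moudafi} A. Moudafi, Viscosity approximation methods for fixed-points problems, {\em J. Math. Anal. Appl.} 241 (2000), 46--55.

\bibitem{polyak} B. T. Polyak, A general method of solving extremum problems, {\em Soviet Math. Dokl.} 8 (1967), 593--597.

\bibitem{reich} S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, {\em J. Math. Anal. Appl.} 75 (1980), 287--292.

\bibitem{shioji-takahashi} N. Shioji and W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, {\em Proc. Amer. Math. Soc.} 125 (1997), 3641--3645.

\bibitem{song-wang} Y. Song and H. Wang, Strong convergence for the modified Mann's iteration of $\lambda$-strict pseudocontraction, arXiv:1301.2469.

\bibitem{suzuki07} T. Suzuki, Moudafi's viscosity approximations with Meir--Keeler contractions, {\em J. Math. Anal. Appl.} 325 (2007), 342--352.

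\bibitem{suzuki09} T. Suzuki, Reich's problem concerning Halpern's convergence, {\em Arch. Math.} 92 (2009), 602--613.

\bibitem{xu02} H.-K. Xu, Iterative algorithms for nonlinear operators, {\em J. London Math. Soc.} 66 (2002), 240--256.

\bibitem{xu04} H.-K. Xu, Viscosity approximation methods for nonexpansive mappings, {\em J. Math. Anal. Appl.} 298 (2004), 279--291.

\end{thebibliography}

\end{document}
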